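# Tight Bounds on Howard Policy Iteration for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov decision process (DMDP) is a directed graph with integer edge weights in which a controller repeatedly picks the next edge. Howard's policy iteration is a standard method for maximizing the mean payoff. It was recently shown to need exponentially many iterations when the weights are exponentially large. For smaller weights its complexity has remained open: with $n$ vertices and largest absolute weight $W$, the known upper bound is $O(n^3W)$, while the known lower bound for $W=\Theta(n^2)$ is $\Omega(n^2)$.

We improve both bounds until they meet. For every $1\le W\le 2^{n/\log^6 n}$, the worst-case number of iterations is
$$\Theta\!\left(\frac{n^3W}{\log(nW)}\right).$$
In particular, graphs with weights in $\{0,1\}$ and out-degree at most three can force $\Omega(n^3/\log n)$ iterations. We also show that for every fixed rational discount factor, the worst case on DMDPs with $m$ edges is $\Theta(\min\{m,\,n+\log W\})$. This answers a question of Asadi, Chatterjee and de Raaij.

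## 1 Introduction

**Deterministic Markov Decision Processes.** In a DMDP, a controller walks forever through a finite weighted directed graph. Under the mean-payoff objective it maximizes the long-run average weight [Puterman, 1994]. Solving a DMDP thus amounts to finding a reachable cycle of maximum mean.

**Motivation.** Karp [1978] solves this problem in $O(mn)$ time, yet in experiments the policy iteration algorithm of Howard [1960] is among the fastest methods [Dasdan, 2004]. Lower bounds that rely on exponentially large weights leave open whether small weights explain this behavior. Asadi et al. [2025] took up this question by proving a lower bound with polynomial weights. We determine how much small weights help in the worst case.

**Previous Work on Howard's Policy Iteration.** Exponential lower bounds were proved for games by Friedmann [2009] and for stochastic MDPs by Fearnley [2010]. For a fixed discount factor the algorithm is strongly polynomial [Ye, 2011]. Its number of iterations is then $O(m\log n)$ [Hansen et al., 2013], and in fact $O(m)$ [Scherrer, 2016].

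**Previous Work on DMDPs.** Hansen and Zwick [2010] obtained $\Omega(n^2)$ iterations with exponential weights, and Asadi et al. [2025] did so with $W=O(n^2)$. The latter compare their result with an $O(n^3W)$ upper bound, which they base on the analysis of value iteration by Zwick and Paterson [1996]. They also ask whether a quadratic lower bound holds for a constant discount factor.

**Recent Results on Howard's Policy Iteration.** Zhong and Ye [2026] proved an $\exp(\Omega(n))$ lower bound for mean-payoff DMDPs with $O(n)$-bit weights. This refutes the conjecture of Hansen [2012] that $m$ iterations suffice, and in terms of the weights it gives $W^{\Omega(1)}$ iterations. They also show that the number of iterations is polynomial for weights of logarithmic bit length. Their lower bounds for discounted DMDPs use discount factors that tend to $1$.

**Our Contributions.** We give matching upper and lower bounds for mean-payoff objectives and for fixed discount factors; see Table 1.

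| Setting | Previous lower bound | Previous upper bound | This work |
|---|---|---|---|
| Mean payoff, $W=1$ | $\Omega(n)$ | $O(n^3)$ | $\Theta(n^3/\log n)$ |
| Mean payoff, $W=\Theta(n^2)$ | $\Omega(n^2)$ | $O(n^5)$ | $\Theta(n^5/\log n)$ |
| Mean payoff, $W\le 2^{n/\log^6n}$ | $W^{\Omega(1)}$ | $O(n^3W)$ | $\Theta(n^3W/\log(nW))$ |
| Fixed discount, any weights | $\Omega(n)$ | $O(m)$ | $\Theta(m)$ |

*Table 1: Worst-case number of iterations of Howard's algorithm on DMDPs.*

**Significance.** First, the result fixes the pseudo-polynomial complexity of the algorithm up to a constant factor, in $n$ and $W$ simultaneously. The bound $O(n^3W)$ is too large by exactly a logarithmic factor. Second, on sparse graphs with $0/1$ weights the algorithm can take $\widetilde\Omega(n^4)$ time, where Karp's takes $O(n^2)$. In terms of the input size $I$, this is $\widetilde\Omega(I^3)$ iterations, compared with $\widetilde\Omega(I)$ in Asadi et al. [2025]. Third, the lower bound applies even to reaching $93\%$ of the optimal value.

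**Technical Novelty.** There are $\Theta(n^2W)$ possible cycle means. Our lower bound makes the algorithm visit a constant fraction of them and wait $\Theta(n/\log(nW))$ iterations at each. A small circuit embedded in the graph computes the next Farey fraction and prepares a cycle with exactly that mean. For the upper bound, we show by counting vertex sets that long waits are rare: cycles that survive $3h$ iterations have at most $n+e^{n/h}$ distinct means, whatever the weights.

Several ingredients have precedents. Deceleration lanes are due to Friedmann [2009] and Fearnley [2010]. Asadi et al. [2025] use a new best cycle to erase the progress in such a lane. Two cycles that take turns also drive the counter of Zhong and Ye [2026]. Fearnley and Savani [2016] simulate circuits by all-switches strategy improvement in games.

## 2 Preliminaries

**Deterministic Markov Decision Processes.** A DMDP $P=(V,E,w)$ is a directed graph with ordered vertices and weights $w\colon E\to\mathbb Z$, in which every vertex has an outgoing edge. Logarithms are base two unless written $\ln$.

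**Policies, Values and Potentials.** A policy $\sigma$ picks a successor $\sigma(v)$ of each vertex $v$. Following $\sigma$ from $v$ leads to a cycle, whose mean weight is the *value* $\mathrm{val}^\sigma(v)$. The *potential* is zero at the least vertex of each cycle, called its *head*, and satisfies
$$\mathrm{pot}^\sigma(v)=w(v,\sigma(v))-\mathrm{val}^\sigma(v)+\mathrm{pot}^\sigma(\sigma(v)).$$
We put $\Phi^\sigma(v)=(\mathrm{val}^\sigma(v),\mathrm{pot}^\sigma(v))$ and compare pairs lexicographically.

**Howard's Policy Iteration.** We follow the formulation of Asadi et al. [2025]. The *appraisal* of an edge is
$$\mathcal A^\sigma(v,u)=\big(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\big).$$
In the policy $\mathcal B(\sigma)$, every vertex takes an edge of largest appraisal. It keeps its current edge if possible, and otherwise prefers the least successor. The algorithm computes $\sigma_{t+1}=\mathcal B(\sigma_t)$, and we count the iterations that change the policy. A subscript $t$ refers to $\sigma_t$. The following facts are standard.

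**Lemma 2.1.** *The following assertions hold.*

1. *A cycle of $\sigma_{t+1}$ that is not a cycle of $\sigma_t$ has mean greater than $\mathrm{val}_t(v)$ for each of its vertices $v$.*
2. *$\Phi_{t+1}(v)\ge\mathcal A_t(v,u)$ for every edge $(v,u)$. Hence $\Phi_{t+1}(v)\ge\Phi_t(v)$, strictly if $v$ switches.*
3. *If $\mathrm{val}_t(v)=g$ and some walk from $u$ to $v$ has $j$ edges and weight $\omega$, then $\Phi_{t+j}(u)\ge(g,\ \omega-jg+\mathrm{pot}_t(v))$.*

*Proof.* We have $\mathcal A_t(v,\sigma_{t+1}(v))\ge\Phi_t(v)$, strictly if $v$ switches. So $\mathrm{val}_t$ is nondecreasing along $\sigma_{t+1}$ and constant on each of its cycles. Summing second coordinates around such a cycle gives item 1.

For item 2 it suffices to take $u=\sigma_{t+1}(v)$. By the above, $\mathrm{val}_{t+1}(u)\ge\mathrm{val}_t(u)$. If equality holds, then $\mathrm{val}_t$ is constant along the $\sigma_{t+1}$-path from $u$, and this path ends in a cycle of $\sigma_t$. Summing second coordinates up to its head gives $\mathrm{pot}_{t+1}(u)\ge\mathrm{pot}_t(u)$. In either case, $\Phi_{t+1}(v)=\mathcal A_{t+1}(v,u)\ge\mathcal A_t(v,u)$.

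Item 3 follows from item 2 by induction on $j$. ∎

## 3 Overview of Results

Let $T(n,W)$ be the largest number of iterations over all DMDPs with at most $n$ vertices and weights in $[-W,W]$, and over all initial policies.

**Theorem 3.1 (Main Result).**

1. *For all sufficiently large $n$ and all integers $1\le W\le2^{n/\log^6n}$, there is a DMDP with at most $n$ vertices, out-degree at most three and weights in $\{0,\dots,W\}$ on which Howard's algorithm performs $\Omega(n^3W/\log(nW))$ iterations.*
2. *For all $n\ge2$ and $W\ge1$, we have $T(n,W)\le 9n^3W/\ln(nW)+18n^2W$.*

*Hence $T(n,W)=\Theta(n^3W/\log(nW))$ in the range of item 1, with absolute implied constants.*

Sections 4 and 5 prove the two items. Section 6 treats discounted sums and proves the following.

**Theorem 3.2.** *Fix a rational discount factor $\gamma\in(0,1)$. Let $4\le n\le m\le n^2$ and $W\ge1$. On DMDPs with at most $n$ vertices, at most $m$ edges and weights in $[-W,W]$, the worst-case number of iterations is $\Theta(\min\{m,\ n+\log W\})$. The implied constants depend only on $\gamma$, and the lower bound also holds for irrational $\gamma$.*

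## 4 Improved Lower Bound

Let $n$ and $W$ be as in Theorem 3.1(1), and let $Q$ be the largest power of two with $Q\le n/600$. Put
$$k_1=\log Q,\qquad k_2=\lceil\log(QW/2)\rceil,\qquad k=k_1+k_2,\qquad \tau=\lfloor Q/k\rfloor .$$
Then $k=\Theta(\log(nW))=O(n/\log^6n)$ and $\tau=\Theta(n/\log(nW))=\Omega(\log^6n)$. For a bit vector $x$ with at least $k$ coordinates, define
$$\mu(x)=\frac{3QW+\sum_{i=1}^{k_2}x_{k_1+i}\,2^{i-1}}{12Q+\sum_{j=1}^{k_1}x_j\,2^{j-1}} .$$

### 4.1 A Circuit that Lists the Means

A *layered circuit* has $N$ inputs in layer $0$ and gates in layers $1,\dots,D$, where $D\ge2$. A gate has one or two predecessors in the previous layer, and it is true exactly when none of them is true. Layer $D$ consists of gates $o_{i,\beta}$ for $1\le i\le N$ and $\beta\in\{0,1\}$. The circuit *maps* $x$ to $x'$ if, on input $x$, the gate $o_{i,\beta}$ is true exactly when $x'_i=\beta$.

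**Lemma 4.1.** *There are $N\ge k$, $R=\Omega(Q^2W)$ and $x^0,\dots,x^R\in\{0,1\}^N$ with*
$$W/4\le\mu(x^0)<\dots<\mu(x^R)\le 7W/26,$$
*and a layered circuit with $O(k\log^3Q)$ gates and depth $O(\log^2Q)$ that maps $x^r$ to $x^{r+1}$ for every $r<R$.*

*Proof.* List the reduced fractions that are at least $W/4$ and have denominator at most $Q$ as $p_0/q_0<p_1/q_1<\cdots$. Let $p_R/q_R$ be the last one not exceeding $7W/26$. The interval $[W/4,7W/26]$ has length $W/52$. By inclusion–exclusion, it contains $\varphi(q)W/52$ reduced fractions with denominator $q$, up to an error of at most the number of divisors of $q$. Summing over $q\le Q$ gives $R=\Omega(Q^2W)-O(Q\log Q)=\Omega(Q^2W)$.

Consecutive fractions satisfy the Farey recurrence [Graham et al., 1994, Chapter 4]:
$$(p_{r+2},q_{r+2})=\left\lfloor\frac{Q+q_r}{q_{r+1}}\right\rfloor(p_{r+1},q_{r+1})-(p_r,q_r).$$

Let $\kappa_r=\lceil12Q/q_r\rceil$. Then $12Q\le\kappa_rq_r<13Q$ and $3QW\le\kappa_rp_r<3.5\,QW$. Let the first $k$ bits of $x^r$ encode $\kappa_rq_r-12Q$ and $\kappa_rp_r-3QW$, so that $\mu(x^r)=p_r/q_r$. Append the binary expansions of $p_r,q_r,p_{r+1},q_{r+1}$, and then the complements of all bits so far. This gives $N=O(k)$.

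Computing $x^{r+1}$ from $x^r$ takes a constant number of arithmetic operations. Divisions involve only $O(\log Q)$-bit numbers, and each product has an $O(\log Q)$-bit factor. Schoolbook arithmetic reduces the task to $O(\log Q)$ conditional additions and subtractions of $O(k)$-bit numbers. Each has a Boolean circuit of size $O(k)$ and depth $O(\log k)$ [Ladner and Fischer, 1980]. We obtain a NOR circuit of size $O(k\log Q)$ and depth $O(\log^2Q)$.

To make it layered, keep every value together with its complement. Such a pair is carried through a layer by negating both members. From two pairs, their NOR and its complement are computed in exactly two layers. This doubles the depth and multiplies the size by $O(\log^2Q)$. ∎

Fix this circuit. Since $n$ is large, $\tau\ge D+3$.

### 4.2 DMDP Construction

An *arc* of length $\ell$ and weight $\omega\le\ell W$ is a path of $\ell$ edges whose weights lie in $\{0,\dots,W\}$ and sum to $\omega$. Its inner vertices are new and have out-degree one. Arcs have length $1$ and weight $0$ unless stated otherwise. When describing parts of the graph or policies, we omit vertices of out-degree one. Put
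$$M=20Q,\qquad A=10M.$$

**Rulers.** For $X\in\{0,1\}$ there is a *root* $z_X$ and a *ruler*, which is a path of $11M$ zero-weight edges ending at $z_X$. Its other vertices have out-degree one. An *$X$-anchor of level $\alpha$* is an edge to the ruler vertex that lies $\alpha-1$ edges before $z_X$.

**Generators.** There are two identical generators. Generator $X$ contains $s_0=z_X$ and the following parts.

- There are *selectors* $s_1,\dots,s_k$.
- For $1\le j\le k$ and $\beta\in\{0,1\}$, there is a *lane* $L_{j,\beta}$ with its own vertices $v_1,\dots,v_{3\tau}$ and *forward* arcs
$$s_j\to v_{3\tau}\to\dots\to v_1\to s_{j-1}.$$
If $j\le k_1$, the last arc has length $1+\beta2^{j-1}$ and weight $0$. If $j=k_1+i$, it has length $\lceil2^{i+1}/W\rceil$ and weight $\beta2^{i-1}$.
- There are *delay vertices* $y_1,\dots,y_\tau$, with forward arcs $y_\tau\to\dots\to y_1\to s_k$.

The forward path from $y_\tau$ to $z_X$ through the lanes $L_{j,x_j}$ has length $\ell_0+\sum_{j\le k_1}x_j2^{j-1}$, where $\ell_0$ does not depend on $x$ and
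$$\ell_0\le\tau+3\tau k+k+2^{k_2+2}/W\le9Q.$$
Add a *closing arc* from $z_X$ to $y_\tau$ of length $12Q-\ell_0\ge3Q$ and weight $3QW$. It completes this path to a cycle $C_X(x)$ of mean $\mu(x)$.

Let $\psi(v)$ be twice the largest length of a forward path from $v$ to $z_X$. Then $0\le\psi(v)\le M$, and $\psi(v)\ge\psi(u)+2\ell$ for a forward arc of length $\ell$ from $v$ to $u$. Every vertex $v$ of generator $X$ gets a $(1-X)$-anchor. Its level is $A$ for delay vertices, and $8M+\psi(v)$ for the root, selectors and lane vertices. Put
$$\theta_j=6M+\psi(s_j)\in[6M,7M]\qquad(0\le j\le k).$$

**Timers.** For $j\ge1$ and $\alpha'<\alpha$, a *$(j;\alpha,\alpha')$-timed edge* is an edge to $c_j$, where $c_0,\dots,c_j$ are new *timer vertices*. The vertex $c_0$ has a $0$-anchor and a $1$-anchor of level $\alpha'-j-1$. Every other $c_i$ has both anchors of level $\alpha-1$, and an edge to $c_{i-1}$.

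**Controller.** Both generators share one copy of the circuit.

- Input $i$ is a *latch* $f_i$, with edges to $o_{i,0}$ and $o_{i,1}$.
- A gate $u$ in layer $j\le D$ has a *wire*, an arc of length $4$, to each predecessor. It also has a $(j;\alpha_u,A)$-timed edge. Here $\alpha_u=A+11$ in layer $1$, $\alpha_u=A+7$ for the gates $o_{i,0}$, and $\alpha_u=A+5$ otherwise.
- We add a layer $D+1$ of gates $b_{j,\beta}$ for $1\le j\le k$ and $\beta\in\{0,1\}$, called *breakers*. The breaker $b_{j,\beta}$ has a wire to its only predecessor $o_{j,\beta}$ and a $(D+1;A+5,\theta_j)$-timed edge.

In both generators, every vertex of $L_{j,\beta}$ has an edge to $b_{j,\beta}$. Each root has a $(D+1;A,6M)$-timed edge. This completes the DMDP $P_{n,W}$.

All anchor levels lie in $[5M,11M]$, and all out-degrees are at most three. Counting inner vertices, the rulers have $440Q$ vertices besides the roots, and each generator has at most $30Q$. The controller and timers have $O(k\log^5Q)=o(n)$ vertices. So there are at most $n$ vertices in total.

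### 4.3 Policies

For $X\in\{0,1\}$ and $x\in\{0,1\}^N$, define the policy $\pi(X,x)$ as follows.

- The vertices of $C_X(x)$ follow this cycle. In every other lane of generator $X$, the vertices $v_1,\dots,v_{\tau-D}$ go forward and the rest go to the breaker.
- All vertices of generator $1-X$ and all timer vertices use their $X$-anchors.
- All gates, including breakers, use their timed edges. The latch $f_i$ goes to $o_{i,x_i}$.

### 4.4 Howard's Algorithm on $P_{n,W}$

We show that the algorithm passes through
$$\pi(0,x^0)\to\dots\to\pi(1,x^1)\to\dots\to\pi(0,x^2)\to\cdots,$$
with $\tau+2$ iterations between consecutive displayed policies.

**Intuition.** One generator holds the current cycle while the other prepares the next. The circuit is evaluated one layer per iteration. In the second generator, the breakers then pull apart every lane that the next cycle should avoid. A broken lane recovers one vertex per iteration, so it stays unusable during this round and the next. Once all delay vertices go forward, the intended cycle closes. Its mean is larger, so the timers and the old generator jump to their anchors in its ruler. This erases all progress, except that the latches keep the computed bits.

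**Formal Argument.**

**Lemma 4.2.** *Suppose the circuit maps $x$ to $x'$, and $W/4\le\mu(x)<\mu(x')$. Let $Y=1-X$. Then $\mathcal B^{\tau+2}(\pi(X,x))=\pi(Y,x')$.*

*Proof.* Let $g=\mu(x)$ and $\sigma_t=\mathcal B^t(\pi(X,x))$. Give an arc of length $\ell$ and weight $\omega$ the *cost* $\ell-\omega/g$. Since $g\ge W/4$, a forward arc has cost between $0$ and its length, and a closing arc has cost at least $-M$.

If $\sigma_t$ leads from $v$ to $z_X$, let the *distance* $d_t(v)$ be the cost of this path up to its first visit to $z_X$. While $C_X(x)$ is a cycle of $\sigma_t$, such a vertex has value $g$ and potential $\mathrm{pot}_t(z_X)-g\,d_t(v)$. The *offer* of an arc into such a vertex $u$ is its cost plus $d_t(u)$. Among these arcs, a smaller offer means a larger appraisal. An $X$-anchor offers its level.

Each of Steps 1–4 begins with a description of $\sigma_t$ for $0\le t\le\tau+1$. All descriptions hold at $t=0$. We assume all of them at a time $t\le\tau$ and verify them at time $t+1$.

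For $t\le\tau$, the descriptions imply that $C_X(x)$ is the only cycle. Indeed, timers lead to $z_X$, and gates and latches lead to timers. Generator vertices lead along forward arcs to $z_X$, an $X$-anchor, a breaker or a timed edge. The descriptions also give $d_t(z_Y)\in\{6M,8M\}$. So every $Y$-anchor offers at least $11M$, which is worse than every arc chosen below.

**Step 1: Timers.** *The vertex $c_i$ goes to $c_{i-1}$ if $1\le i\le t$, and uses its $X$-anchor otherwise.*

Consider a $(j;\alpha,\alpha')$-timed edge. If $1\le i\le t+1$, the edge from $c_i$ to $c_{i-1}$ offers $\alpha'-j-1+i<\alpha-1$. If $i>t+1$, it offers $\alpha>\alpha-1$. This proves the description. It follows that the timed edge offers $\alpha$ at times $t<j$ and $\alpha'$ at times $t\ge j$.

**Step 2: Controller.** *A gate in layer $j$ uses a wire if $t=j$ and the gate is false on input $x$. Otherwise it uses its timed edge. For $t\ge D+1$, the latch $f_i$ goes to $o_{i,x'_i}$.*

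By this description, latches have distance at least $A$. A gate $u$ in layer $j\le D$ has distance $\alpha_u$ before time $j$ and distance $A$ after time $j$. At time $j$ its distance is $A$ if it is true, and at least $A+4$ if it is false. The offers to a gate in layer $j\le D+1$ are therefore as follows.

| Time | Timed edge | Wire to a true predecessor | Wire to a false predecessor |
|---|---|---|---|
| $t<j-1$ | $\le A+7$ | $\ge A+9$ | $\ge A+9$ |
| $t=j-1=0$ | $A+11$ | $A+10$ | $A+12$ |
| $t=j-1\ge1$ | $A+5$ or $A+7$ | $A+4$ | $\ge A+8$ |
| $t\ge j$ | $\le A$ | $\ge A+4$ | $\ge A+4$ |

The second row uses $d_0(f_i)=A+6$ if $x_i=1$, and $d_0(f_i)=A+8$ if $x_i=0$. A wire is chosen exactly when $t=j-1$ and some predecessor is true, as required.

At time $D$, the latch $f_i$ strictly prefers $o_{i,x'_i}$. At later times both of its edges offer $A+1$, so it keeps its choice.

Consequently, the edge from a vertex of $L_{j,\beta}$ to its breaker offers
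$$\begin{cases}A+6&\text{if }t\le D,\\ A+5&\text{if }t=D+1\text{ and }\beta=x'_j,\\ \theta_j+1&\text{otherwise.}\end{cases}\tag{1}$$

**Step 3: Generator $X$.** *The vertices of $C_X(x)$ follow this cycle. In every other lane, $v_1,\dots,v_{\tau-D+t}$ go forward and the rest go to the breaker.*

Since $\tau-D+t<3\tau$, the vertex $v_{3\tau}$ of each such lane goes to the breaker. Hence a vertex of $C_X(x)$ is offered at most $M$ by its cycle arc, and at least $6M$ by every other arc.

In the other lanes, the forward arc of $v_i$ offers at most $M$ if $i\le\tau-D+t+1$. For larger $i$, it offers one more than the edge to the breaker. This proves the description.

**Step 4: Generator $Y$.** Call the lanes $L_{j,x'_j}$ *selected*. The description has four parts.

- **(a)** *Selectors and lane vertices use their anchors at $t=0$, and go forward for $1\le t\le D+1$.*
- **(b)** *For $t\ge D+2$, selectors and the vertices of selected lanes go forward. In an unselected lane, $v_1,\dots,v_{t-D-2}$ go forward and the rest go to the breaker. For $t\ge D+3$, each selector enters its selected lane.*
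- **(c)** *The vertex $y_i$ goes forward if $i\le t$, and uses its anchor otherwise.*
- **(d)** *The root uses its anchor for $t\le D+1$, its timed edge for $D+2\le t\le\tau$, and its closing arc at $t=\tau+1$.*

First let $t\le D+1$. If $v$ is the root, a selector or a lane vertex, then $8M\le d_t(v)\le8M+\psi(v)$. So each forward arc of a selector or lane vertex $v$ has an offer in $[8M,\,8M+\psi(v))$, which beats the anchor. By (1), the breaker is better still exactly when $t=D+1$ and $v$ lies in an unselected lane. This proves (a), and (b) at time $D+2$.

Now let $t\ge D+2$. The longest forward path from $s_j$ to $s_{j-1}$ has length $\Lambda_j=(\theta_j-\theta_{j-1})/2\ge3$. We claim that $d_t(s_j)\le\theta_j+2$ for all $j$. This holds for $j=0$ by (d). Suppose it holds for $j-1$. Consider a forward arc out of $s_j$ or its two lanes, from whose end $\sigma_t$ goes forward all the way to $s_{j-1}$. It offers at most
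$$\theta_{j-1}+2+\Lambda_j<\theta_j.\tag{2}$$
Every other forward arc out of these vertices ends at a vertex that goes to its breaker, and so offers $\theta_j+2$. The claim follows.

Breaker edges offer $\theta_j+1$, and anchors offer at least $8M$. Hence exactly the vertices having an arc covered by (2) go forward at time $t+1$, and they use that arc. The others go to the breaker. This proves (b).

In both cases $d_t(s_k)\le8M+\psi(s_k)$. So the forward arc of $y_i$ offers at most $9M<A$ if $i\le t+1$, and offers $A+1$ otherwise. This proves (c).

For $t<\tau$, the closing arc offers at least $A-M=9M$ to the root. The anchor offers $8M$, and the timed edge offers $A$ before time $D+1$ and $6M$ from then on. At time $\tau\ge D+3$, the policy leads from $y_\tau$ to $z_Y$ along $C_Y(x')$. The closing arc then offers $6M$ plus the cost of this cycle. That cost is negative because $\mu(x')>g$. This proves (d) and completes the induction.

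**Step 5: Reset.** The policy $\sigma_{\tau+1}$ has two cycles, $C_X(x)$ and $C_Y(x')$. The larger value $\mu(x')$ is attained on $C_Y(x')$, on the ruler of $Y$, and at the vertices $v_1,\dots,v_{\tau-D-1}$ of the unselected lanes of generator $Y$. Each of the following vertices has exactly one arc leading to this value, and takes it.

- Timer vertices and the vertices of generator $X$ take their $Y$-anchors.
- The vertices of $C_Y(x')$ keep their cycle arcs.
- In the unselected lanes of generator $Y$, the vertices $v_1,\dots,v_{\tau-D}$ go forward.

There remain the gates, the latches, and the other vertices of those unselected lanes. All their arcs lead to value $g$ and make the same offers as at time $\tau$, so they keep their choices. Thus $\sigma_{\tau+2}=\pi(Y,x')$. ∎

*Proof of Theorem 3.1(1).* Start from $\pi(0,x^0)$. By Lemmas 4.1 and 4.2, the algorithm performs at least
$$R(\tau+2)=\Omega(Q^3W/k)=\Omega\big(n^3W/\log(nW)\big)$$
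iterations. ∎

## 5 Improved Upper Bound

Fix a DMDP with at most $n$ vertices, an initial policy, and an integer $h\ge1$. Call a cycle *stable* if it belongs to $3h+1$ consecutive policies.

**Intuition.** The algorithm finds a short improving detour quickly. So a stable cycle is at least as good as any cycle that meets it at short intervals. A few well-spread vertices therefore determine its mean, and there are not many ways to choose them.

**Lemma 5.1.** *The stable cycles have at most $n+e^{n/h}$ distinct means.*

*Proof.* A *fingerprint* of a cycle is a nonempty set of its vertices that cuts it into walks of at most $3h$ edges. We first show that two stable cycles $C$ and $C'$ with a common fingerprint have the same mean.

Let $C$ have mean $g$ and belong to $\sigma_t,\dots,\sigma_{t+3h}$. During this period, $\Phi$ does not change on $C$. Consider one of the walks into which the fingerprint cuts $C'$, say from $u$ to $v$, with $j\le3h$ edges and weight $\omega$. Both ends lie on $C$, so Lemma 2.1(3) gives
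$$\mathrm{pot}_t(u)=\mathrm{pot}_{t+j}(u)\ge\omega-jg+\mathrm{pot}_t(v).$$
Summing around $C'$ shows that its mean is at most $g$. By symmetry, the means are equal.

Now choose one stable cycle for each mean. No two of them share a fingerprint. Those of length less than $h$ have a one-vertex fingerprint, so there are at most $n$ of them.

Consider a cycle of length $\ell\ge h$, and let $r=\lfloor\ell/h\rfloor$. Divide it into $r$ blocks of $h$ consecutive vertices, followed by fewer than $h$ remaining vertices. Choosing one vertex from each block gives a fingerprint, so the cycle has at least $h^r$ fingerprints of size $r$. The number of chosen cycles with this $r$ is therefore at most
$$\binom nr\Big/h^r\le\frac{(n/h)^r}{r!}.$$
Summing over $r$ gives at most $e^{n/h}$. ∎

*Proof of Theorem 3.1(2).* Order the strongly connected components $K_1,K_2,\dots$ so that edges between components go to smaller indices. Let $t_0=0$, and let $t_i$ be the first time from which the policy is constant on $K_1\cup\dots\cup K_i$. These times exist by Lemma 2.1(2).

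Fix $K=K_i$, and let $\nu=|K|$. From time $t_{i-1}$ on, $\Phi$ is constant on the earlier components. At every time $t_{i-1}\le t<t_i$, some vertex of $K$ switches, since otherwise the policy on $K_1\cup\dots\cup K_i$ would never change again. The quantity $g_t=\max_{v\in K}\mathrm{val}_t(v)$ is nondecreasing. Divide the times $t_{i-1},\dots,t_i$ into *phases*, the maximal intervals on which $g_t$ is constant.

*Every phase has at most $3\nu$ times.* This is a Bellman–Ford argument. Suppose that a phase $[a,b]$ with $g_t=g$ has $b>a+2\nu$. By Lemma 2.1(3), all vertices of $K$ have value $g$ during $[a+\nu,b]$. By Lemma 2.1(1), every cycle of $\sigma_b$ in $K$ is then already a cycle of $\sigma_{a+\nu}$.

From any $v\in K$, follow $\sigma_b$ until it reaches the head of a cycle or leaves $K$. This takes at most $\nu$ edges and ends at a vertex $u$ with $\Phi_{a+\nu}(u)=\Phi_b(u)$. Lemma 2.1 now gives $\Phi_{a+2\nu}(v)\ge\Phi_b(v)$. So no vertex of $K$ switches at time $a+2\nu$, a contradiction.

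*Most phases are much shorter.* From time $t_{i-1}+1$ on, $g_t$ is at least the value of every outside vertex entered by an edge from $K$. In all but at most two phases it is strictly larger. In such a phase, with $g_t=g$, every policy has a cycle of mean $g$ inside $K$. Write $g=p/q$ in lowest terms. The length of each such cycle is a multiple of $q$, so $q\le\nu$.

By Lemma 2.1(1), a vertex that has reached value $g$ cannot lie on a later-created cycle of mean $g$. Hence the cycles of mean $g$ that occur in $K$ during the phase are vertex-disjoint, and each occurs during a single interval of time. There are at most $\nu/q$ of them. If none is stable, the phase has at most $3h\nu/q$ times.

At most $3qW$ fractions in $[-W,W]$ have denominator $q$. So these short phases have at most
$$\sum_{q=1}^{\nu}3qW\cdot\frac{3h\nu}{q}=9h\nu^2W$$
times in total. By Lemma 5.1, there are at most $n+e^{n/h}+2$ other phases. Summing over all components bounds the number of iterations by
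$$9hn^2W+3n\,(n+e^{n/h}+2).$$
Take $h=\lceil n/\ln(nW)\rceil$. Then $e^{n/h}\le nW$, and the stated bound follows. ∎

## 6 Extensions

**Policy Initialization.** The lower bound also holds when each vertex starts with its least successor, or with its heaviest edge (ties broken by index). Replace every edge of weight $\omega$ by two consecutive edges of weights $0$ and $\omega$, and put the original vertices first in the order. This halves the first coordinate of every appraisal and preserves the second. Among the new vertices, put those on edges of $\pi(0,x^0)$ first. Both rules now select $\pi(0,x^0)$. Lemma 4.2 still applies, because its proof never uses the order to break a tie. The number of vertices grows by a factor of at most four, which a smaller choice of $Q$ absorbs.

**Variants of the Algorithm.** In the proof of Lemma 4.2, every policy except $\sigma_{\tau+1}$ has a single cycle, and every switch made at $\sigma_{\tau+1}$ improves the value. So the lower bound does not depend on how potentials are normalized. It also holds for the multichain rule that considers potentials only when no vertex can improve its value [Puterman, 1994].

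**Approximation.** During the iterations counted in Section 4, all values are at most $7W/26$. Every vertex can reach a root, and hence a cycle of mean
$$\frac{3QW+2^{k_2}-1}{12Q}\ge\frac{7W}{24}-\frac1{12Q}.$$
Since $24/26<0.93$, no vertex reaches $93\%$ of its optimal value during these iterations when $n$ is large.

**Discounted-sum Objectives.** Let $U^\sigma(v)=\sum_{i\ge0}\gamma^iw(v_i,v_{i+1})$, where $v_0=v$ and $v_{i+1}=\sigma(v_i)$. Howard's algorithm now maximizes $w(v,u)+\gamma U^\sigma(u)$, with the same rule for ties.

**Lemma 6.1.** *Let $\gamma\in(0,1)$, let $p\ge3$ be odd, and put $S=2p(p+2)$. Let $K>1/(\gamma^6(1-\gamma))$ be an integer. There is a DMDP with $O(p)$ vertices, $S+O(p)$ edges and weights in $[-K^S,0]$ on which Howard's algorithm performs at least $S-1$ iterations.*

*Proof.* The *cells* are the elements of the disjoint union of $\mathbb Z_p$ (*rows*) and $\mathbb Z_{p+2}$ (*columns*). At time $t$, the row $t\bmod p$ and the column $t\bmod(p+2)$ are *marked*. The graph has two halves, numbered $0$ and $1$. Each contains the following.

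- A *hub* has an edge to a vertex $a_i$ for every row $i$.
- For every cell $c$, a *latch* $f_c$ has edges to the *relays* $r_c$ and $r_*$.
- The relay $r_c$ has a *home* arc of length $3$ to its own hub, and an *away* edge to $f_{c-1}$ in the other half.
- The relay $r_*$ has a home edge to its own hub, and an away arc of length $4$ to the other hub.
- The vertex $a_i$ has an away edge to $f_{i-1}$ in the other half, and a *paid* edge to $r_j$ in its own half for every column $j$.

For $0\le t<S$, give weight $-K^{S-t}$ to the paid edge in half $t\bmod2$ that joins the row and column marked at time $t$. By the Chinese remainder theorem, this assigns one weight to each paid edge. All other weights are $0$.

Write $X=t\bmod2$ and $Y=1-X$. We choose $\sigma_0$ to satisfy the following conditions at $t=0$, and show that $\sigma_t$ satisfies them for all $t<S$.

1. In half $X$, all relays go home, and $f_c$ goes to $r_c$ exactly when $c$ is marked. The hub goes to the marked row, which takes its paid edge to the marked column.
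2. In half $Y$, all relays and all vertices $a_i$ go away.

Assume the conditions at a time $t<S-1$. The hub of $X$ lies on a cycle of length five and has value $-\lambda$, where $\lambda=\gamma K^{S-t}/(1-\gamma^5)$. A vertex that reaches this hub along $\delta$ zero-weight edges has *depth* $\delta$ and value $-\gamma^\delta\lambda$. The depth of an arc is its length plus the depth of its end. Among zero-weight arcs, deeper is better.

In half $X$, the relay $r_*$ has depth $1$ and each $r_c$ has depth $3$. The latch $f_c$ has depth $4$ if $c$ is marked, and $2$ otherwise. In half $Y$, the relay $r_*$ has depth $4$. The vertices $r_c$ and $a_c$ have depth $5$ if $c$ is marked at time $t+1$, and $3$ otherwise. The latches and the hub of $Y$ thus have depth at least $4$.

In half $X$, away arcs have depth at least $5$, while home arcs and paid edges have depth at most $4$. So all relays and all $a_i$ go away.

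In half $Y$, the home arc of $r_c$ has depth at least $7$, and that of $r_*$ has depth at least $5$. So all relays go home. With marks now referring to time $t+1$, the latch $f_c$ compares depth $5$ through $r_*$ with depth $6$ or $4$ through $r_c$. It picks $r_c$ exactly when $c$ is marked. The hub picks the marked row. At that row, the paid edge to the marked column has depth $6$, and all other edges have depth at most $5$. This paid edge is chosen because
$$K^{S-t-1}<\gamma^6(1-\gamma)K^{S-t}\le(\gamma^5-\gamma^6)\lambda .$$
So the conditions hold at time $t+1$, and the policy has changed. ∎

*Proof of Theorem 3.2.* Let $B=\min\{m,\log W\}$. If $B$ exceeds a constant depending on $\gamma$, apply Lemma 6.1 with $p$ close to a sufficiently small constant times $\sqrt B$. Since $B\le m\le n^2$, the instance respects all three size limits, and it forces $\Omega(B)$ iterations.

To force $\Omega(n)$ iterations, take vertices $u_0,\dots,u_\nu$, where $\nu=\lfloor n/2\rfloor-1$, and a sink with a loop of weight $0$. Give $u_0$ a loop of weight $1$. Give every other $u_i$ zero-weight edges to $u_{i-1}$ and to the sink, and start with the edges to the sink. Exactly one vertex switches in each of $\nu$ iterations. Since $\min\{m,n+\log W\}\le n+B$, the lower bound follows.

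For the upper bound, Scherrer [2016] proves that Howard's algorithm takes $O(m)$ iterations on every MDP with $m$ state-action pairs and a fixed discount factor. It remains to show the bound $O(n+\log W)$, by a standard precision argument. Write $\gamma=a/b$ with positive integers $a<b$. Each $U^\sigma(v)$ is a fraction whose denominator divides $b^n(b^c-a^c)$ for some cycle length $c\le n$. So two different values differ by at least $b^{-4n}$.

The maximum-norm distance to the optimal values is initially at most $2W/(1-\gamma)$, and each iteration multiplies it by at most $\gamma$ [Hansen et al., 2013; Scherrer, 2016]. After $O(n+\log W)$ iterations it is zero, and the algorithm stops. ∎

Thus $\Omega(n^2)$ iterations are possible for every fixed discount factor. For rational discount factors, this requires weights with $\Omega(n^2)$ bits.

## 7 Conclusion and Future Work

We determined the worst-case number of iterations of Howard's algorithm on DMDPs up to constant factors in two settings: mean-payoff objectives with weights up to $2^{n/\log^6n}$, and discounted sums with a fixed rational discount factor. Two questions remain. The first is whether the formula $\Theta(n^3W/\log(nW))$ persists up to $W=2^{cn}$ for some $c>0$. The second concerns ties. Our latches use the standard rule that a vertex keeps its edge when appraisals are equal, and it would be interesting to attain the same bound on instances where no ties occur.
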